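\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage[sf,bf]{titlesec}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B_0}
\newcommand{\C}{\mathcal C}
\newcommand{\A}{\mathcal A}
\newcommand{\eqd}{\overset{d}{=}}
\renewcommand{\Re}{\operatorname{Re}}

\title{\sffamily\bfseries Identifiability in Unlinked Linear Regression with Heavy Tails:\\ A Sharp Moment Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In unlinked linear regression, the regression vector has to be recovered from the separate laws of the covariates and the response. For two independent covariates, Balabdaoui, Slawski and Steffani showed that at most eight vectors are compatible with these laws, provided the standardized fourth moments are finite and not both equal to three. We determine how many moments are needed in general. Consider $d$ independent covariates, at most one of them Gaussian, whose characteristic functions decay with exponential order at most $p$. If their $p$-th moments are finite, then at most $2^d d!$ vectors are compatible. Thus no moment is needed for ordinary smooth covariates, a mean suffices for nonnegative ones, and a variance suffices for infinitely divisible ones. The bound is attained, and for $d\ge4$ no smaller order of moments guarantees even finiteness. For $d=2$ we remove the fourth moment conditions and show, without any moment assumption, that infinitely many solutions occur only for strictly stable laws. Finally, a conjecture of the above authors fails for $d\ge3$ under any finite number of moments, while its conclusion holds for almost every regression vector if the covariates are non-Gaussian and meet our condition.
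\end{abstract}

\section{Introduction}

When covariates and responses are recorded in different files and cannot be matched, the data reveal their marginal distributions only. \emph{Unlinked linear regression} (ULR) connects the two marginals through the model
\begin{equation}\label{ULR}
Y\eqd\beta_0^\top X+\epsilon ,
\end{equation}
in which $X=(X_1,\dots,X_d)^\top$ is independent of the noise $\epsilon$, whose law is known. Azadkia and Balabdaoui \cite{AB} proposed a deconvolution estimator of $\beta_0$; see \cite{BDD} for further work on this model. At best, such an estimator can locate the set $\B$ of all vectors that satisfy \eqref{ULR}. This set may be large: it is a sphere if $X$ is standard Gaussian.

Balabdaoui, Slawski and Steffani \cite{BSS} studied $\B$ for independent covariates with different laws. Their general result is the bound $|\B|\le8$ for $d=2$, obtained by comparing second and fourth moments. They also conjectured an identifiability statement in every dimension that asks for finite variances only. Comparing moments cannot decide such a statement, since means and variances supply just two equations. Yet incomes, claim sizes and returns are routinely modelled by laws with few moments, or none.

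In this note we show that the number of moments required is dictated by the smoothness of the covariates. Roughly speaking, if the characteristic functions decay no faster than $\exp(-|t|^p)$, then $p$ moments give $|\B|\le2^dd!$ (Theorem~\ref{main}), and fewer do not (Theorem~\ref{sharp}). For two covariates we dispense with smoothness conditions, and we find all pairs of laws for which $\B$ can be infinite (Theorem~\ref{two}). We also describe $\B$ exactly for almost every $\beta_0$ (Theorem~\ref{generic}). All proofs are in the appendix.

\section{Problem Statement}

Throughout, $d\ge2$ and $X_1,\dots,X_d$ are independent and non-degenerate. We assume that the characteristic function of $\epsilon$ does not vanish on any nonempty open interval. By \cite[Lemma 1]{BSS} the noise then cancels, and
\[
\B=\{\beta\in\R^d:\ \beta^\top X\eqd\beta_0^\top X\}.
\]
Following \cite{BSS}, identifiability is called \emph{weak} if $\B$ is finite and \emph{strong} if $\B=\{\beta_0\}$. We put
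\[
\A=\{(|\beta_1|,\dots,|\beta_d|):\ \beta\in\B\}.
\]

For a random variable $Z$ with characteristic function $\varphi_Z$, let $g_Z=-\log|\varphi_Z|$, with values in $[0,\infty]$. For $Z=X_j$ we write $\varphi_j$ and $g_j$. The \emph{smoothness order} of $Z$ is
\[
\gamma(Z)=\inf\Big\{q>0:\ \int_0^\infty\frac{g_Z(t)}{(1+t)^{1+q}}\,dt<\infty\Big\},\qquad\inf\emptyset=\infty .
\]
It equals $0$ for the Gamma and Laplace laws, $1$ for Student's laws, and $\alpha$ for $\alpha$-stable laws. It is unchanged by rescaling, and the order of an independent sum is the largest order of a summand. A finite order allows $\varphi_Z$ to have zeros, but only on a null set.

For $p\in[0,\infty]$, let $\C_p$ be the class of non-degenerate, non-Gaussian random variables $Z$ with
\begin{equation}\label{Cp}
\E|Z|^p<\infty\qquad\text{and}\qquad\gamma(Z)\le p .
\end{equation}
For $p=0$ the first condition is void. For $p=\infty$ it means that all moments are finite, and the second condition is void.

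\section{Earlier results: a review}

For i.i.d.\ covariates, the problem belongs to the theory of identically distributed linear forms, which goes back to P\'olya \cite{Polya}. Marcinkiewicz \cite{Marc} proved that for a non-Gaussian law with all moments, two such forms have the same coefficients up to order and signs. Linnik \cite{Linnik} dropped the moment assumption and found the pairs of forms whose equidistribution forces normality; Zinger \cite{Zinger} treated the case of equal largest coefficients, which Linnik had excluded. These criteria depend on the two coefficient vectors, which are unknown in ULR. We borrow Linnik's main tool, the Mellin transform of the logarithm of a characteristic function together with the study of its real poles; see \cite[Ch.~2]{KLR} and the summary in \cite[\S4]{CG}.

For covariates with different laws, \cite{BSS} treats scale families and certain combinations of Gamma and Gaussian laws. Beyond these cases, Theorem~6 of \cite{BSS} gives the following.
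\begin{quote}\em
If $d=2$, the covariates are centered with unit variance, and their fourth moments are finite and not both equal to $3$, then $|\B|\le8$.
\end{quote}
That theorem also contains a criterion for uniqueness up to signs, and it is followed by a sketch of an extension to larger $d$ under further conditions on fourth moments.

The conjecture in \cite[\S5]{BSS} concerns independent covariates of unit variance, at most one of which is Gaussian. It predicts that $\B$ consists of signed permutations of $\beta_0$ whenever the representation is \emph{minimal}, that is, whenever no element of $\B$ has a zero coordinate.

\section{The heavy-tailed case: results and counterexamples}

\subsection{Identifiability in any dimension}

Our main result is the following.

\begin{theorem}\label{main}
Let $p\in[0,\infty]$ and $X_1,\dots,X_{d-1}\in\C_p$. If $p<\infty$, assume also that $\varphi_d\ne0$ almost everywhere. Then, for every $\beta_0\in\R^d$,
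\[
|\A|\le d!\qquad\text{and}\qquad|\B|\le2^dd!.
\]
\end{theorem}

\noindent The last covariate needs no moments, and it may be Gaussian or Cauchy. For every $p$, both bounds are attained by i.i.d.\ centered Laplace covariates when the $|\beta_{0j}|$ are distinct and nonzero. Condition \eqref{Cp} can often be read off from qualitative properties.

\begin{corollary}\label{cor}
We have $|\B|\le2^dd!$ for every $\beta_0$ in each of the following cases.
\begin{itemize}
\item[(i)] Every covariate is ordinary smooth, in the sense that $|\varphi_j(t)|\ge c(1+|t|)^{-k}$ for some $c,k>0$. This covers Gamma and Laplace laws, and Pareto laws of any index.
\item[(ii)] Every covariate has a finite mean, and is either bounded on one side or Student distributed.
\item[(iii)] Every covariate has a finite variance, and is either bounded on one side or infinitely divisible; at most one is Gaussian.
\end{itemize}
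\end{corollary}

\subsection{Sharpness of the moment condition}

Stable laws show that a moment of order $p<2$ cannot compensate for a smoothness order larger than $p$. One might hope, as the conjecture does, that the obstruction disappears once variances are finite. In fact it is present at every order.

\begin{theorem}\label{sharp}
Let $0\le p<\infty$.
\begin{itemize}
\item[(a)] Let $d\ge4$ and $q>p$. There is a symmetric non-Gaussian $Z$ with $\varphi_Z>0$, $\E|Z|^p<\infty$ and $\gamma(Z)\le q$ such that, if the covariates are i.i.d.\ copies of $Z$, the set $\B$ is uncountable whenever the $|\beta_{0j}|$ are distinct and nonzero.
\item[(b)] Let $d\ge3$. The same conclusion holds for some symmetric non-Gaussian $Z$ with unit variance and $\E|Z|^p<\infty$. Moreover, $\beta_0$ can be chosen so that the representation is also minimal.
\end{itemize}
\end{theorem}

\noindent Part (b) disproves the conjecture of \cite{BSS}, even if its conclusion is weakened to $|\B|<\infty$ and any finite number of moments is assumed. The laws involved, with characteristic functions such as $\exp(-t^2/2-\eta|t|^5)$, are of the kind introduced by Linnik \cite{Linnik}. Lemma~\ref{laws} gives a direct construction of those we need.

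The exponent in Theorem~\ref{main} must also be common to the $d-1$ covariates. Write a Cauchy variable as an independent sum $U+W$ by restricting its L\'evy measure to $[-1,1]$ and to the complement. Then $U\in\C_1$ and $W\in\C_0$. If $X$ consists of two independent copies of $(U,W)$, all vectors $(x,x,1-x,1-x)$ with $0<x<1$ give the same law.

\subsection{Identifiability for $d=2$ without moment assumptions}

For two covariates, no assumption on the laws is needed.

\begin{theorem}\label{two}
Let $d=2$.
\begin{itemize}
\item[(a)] If $|\B|>8$, then either both covariates are Gaussian, or there is an $\alpha\in(0,2)$ such that
\[
\gamma(X_j)=\alpha\quad\text{and}\quad\{r>0:\ \E|X_j|^r<\infty\}=(0,\alpha),\qquad j=1,2 .
\]
In particular, $|\B|\le8$ if at least one covariate has a finite variance and they are not both Gaussian.
\item[(b)] The set $\B$ is infinite for some $\beta_0$ if and only if $X_1$ is strictly stable and $X_2\eqd cX_1$ for some $c\ne0$.
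\end{itemize}
\end{theorem}

\noindent Here centered Gaussian laws count as strictly stable. Part (a) shows that the bound of \cite[Theorem 6]{BSS} requires neither the existence of fourth moments nor any restriction on their values.

\medskip
\noindent\emph{Example.} The range $8<|\B|<\infty$ does occur. Let $\varrho\in(0,1)$ solve $\varrho^2+\varrho^3=1$. Then also $\varrho+\varrho^5=1$, because $x^5+x-1=(x^2-x+1)(x^3+x^2-1)$. Let $X_1,X_2$ have the semistable characteristic function $e^{-g}$, where
\[
g(t)=\sum_{k\in\mathbb Z}\varrho^{-k}\big(1-\cos(\varrho^kt)\big),\qquad\text{so that}\quad g(\varrho t)=\varrho\,g(t).
\]
For $\beta_0=(1,0)$, the set $\B$ contains the twenty signed permutations of $(1,0)$, $(\varrho^2,\varrho^3)$ and $(\varrho,\varrho^5)$. The L\'evy measure is discrete, so the law is not stable and $\B$ is finite by part (b).

\subsection{Identifiability for almost every regression vector}

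For typical $\beta_0$, the only solutions are those obtained by exchanging summands with equal laws. This time the exponent may vary from one covariate to another.

\begin{theorem}\label{generic}
Suppose that $X_j\in\C_{p_j}$ with $p_j<\infty$, for $j=1,\dots,d$. There is a closed Lebesgue null set $N\subset\R^d$ such that, for all $\beta_0\notin N$,
\[
\B=\big\{\beta:\ \text{for some permutation }\sigma,\ \ \beta_{\sigma(j)}X_{\sigma(j)}\eqd\beta_{0j}X_j\ \text{ for all }j\big\}.
\]
\end{theorem}

\noindent If the variances equal one, this is the conclusion conjectured in \cite{BSS}, for all $\beta_0\notin N$. If $\lambda X_k\eqd X_j$ holds only for $k=j$ and $\lambda=1$, it is strong identifiability.

A Gaussian covariate cannot be admitted here. Let $U,U'$ be centered Laplace variables of unit variance and $G,G'$ standard Gaussian variables, all independent, and take $X=(U,(U'+G)/\sqrt2,G')^\top$. Then $(a,b,c)$ and $(b/\sqrt2,\sqrt2a,(c^2+b^2/2-a^2)^{1/2})$ give the same law throughout the open set where $a^2<c^2+b^2/2$.

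\section{Discussion}

Two features of the covariates govern weak identifiability: their tails, and the decay of their characteristic functions. Theorems~\ref{main} and~\ref{sharp} give the exact balance between the two. For $d\ge4$ non-Gaussian covariates, finite $p$-th moments and smoothness orders at most $q$ guarantee weak identifiability if and only if $q\le p$. For $d=2$, Theorems~\ref{main} and~\ref{two} and the stable laws show that they do so if and only if $q\le p$ or $p\ge2$.

For $d=3$ our answer is incomplete. The condition $q\le p$ is sufficient, and the proof of Theorem~\ref{sharp} gives a counterexample whenever $(p,q]$ contains a number $\mu$ with $\sin(\pi\mu/2)>0$. This leaves the ranges $4m+2\le p<q\le4m+4$, for integers $m\ge0$, as an open problem.

\begin{thebibliography}{99}\small
\bibitem{AB} M. Azadkia and F. Balabdaoui. Linear regression with unmatched data: a deconvolution perspective. \emph{J. Mach. Learn. Res.}, 25(197):1--55, 2024.
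\bibitem{BDD} F. Balabdaoui, A. Di Noia and C. Durot. Deconvolution in unlinked linear models. arXiv:2512.19929, 2025.
\bibitem{BSS} F. Balabdaoui, M. Slawski and J. Steffani. Identifiability in unlinked linear regression: some results and open problems. arXiv:2507.14986, 2025.
\bibitem{CG} G. P. Chistyakov and F. G\"otze. Characterization problems for linear forms with free summands. arXiv:1110.1527, 2011.
\bibitem{KLR} A. M. Kagan, Yu. V. Linnik and C. R. Rao. \emph{Characterization Problems in Mathematical Statistics}. Wiley, 1973.
\bibitem{Koosis} P. Koosis. \emph{Introduction to $H_p$ Spaces}, 2nd ed. Cambridge University Press, 1998.
\bibitem{Lighthill} M. J. Lighthill. \emph{Introduction to Fourier Analysis and Generalised Functions}. Cambridge University Press, 1958.
\bibitem{Linnik} Yu. V. Linnik. Linear forms and statistical criteria I, II. \emph{Ukrain. Mat. Zh.}, 5:207--243 and 247--290, 1953.
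\bibitem{Lukacs} E. Lukacs. \emph{Characteristic Functions}, 2nd ed. Griffin, 1970.
\bibitem{Marc} J. Marcinkiewicz. Sur une propri\'et\'e de la loi de Gauss. \emph{Math. Z.}, 44:612--618, 1939.
\bibitem{Polya} G. P\'olya. Herleitung des Gau\ss schen Fehlergesetzes aus einer Funktionalgleichung. \emph{Math. Z.}, 18:96--108, 1923.
\bibitem{Schutz} M. P. Sch\"utzenberger. On a factorisation of free monoids. \emph{Proc. Amer. Math. Soc.}, 16:21--24, 1965.
\bibitem{Spitzer} F. Spitzer. A combinatorial lemma and its application to probability theory. \emph{Trans. Amer. Math. Soc.}, 82:323--339, 1956.
\bibitem{Widder} D. V. Widder. \emph{The Laplace Transform}. Princeton University Press, 1941.
\bibitem{Zinger} A. A. Zinger. On samples with identically distributed linear statistics. \emph{Teor. Veroyatnost. i Primenen.}, 20(3):668--672, 1975.
\end{thebibliography}

\subsection*{Appendix: Proofs}

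Lemmas~\ref{mellin}--\ref{laws} are stated and proved at the end of the appendix, independently of the theorems. We use the following classical facts; see \cite{Lukacs} for background.
\begin{itemize}
\item[(F1)] The function $g_Z$ is finite and continuous near $0$, and $g_Z(0)=0$. If $Z$ is non-degenerate, then $g_Z(t)\ge ct^2$ near $0$ for some $c>0$.
\item[(F2)] (Cram\'er) If an independent sum is Gaussian or degenerate, then so is each summand.
\item[(F3)] (Marcinkiewicz) If a characteristic function agrees near $0$ with the exponential of a polynomial, then it does so everywhere, and the law is Gaussian or degenerate.
\item[(F4)] If $\E|Z|^r<\infty$ with $r\ge0$, then $g_Z(t)=Q(t)+o(|t|^r)$ as $t\to0$, where $Q$ is an even polynomial of degree at most $r$. For $0<r<2$, we have $\E|Z|^r<\infty$ if and only if $g_Z(t)t^{-1-r}$ is integrable at $0+$. If $\liminf_{t\downarrow0}g_Z(t)/t^2<\infty$, then $\E Z^2<\infty$.
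\end{itemize}
The three parts of (F4) follow from $|\varphi_Z(t)|^2=\E\cos(t(Z-Z'))$, with $Z'$ an independent copy of $Z$, by Taylor's formula with dominated convergence, Fubini's theorem and Fatou's lemma, respectively.

For $a>0$ let $D_ah(t)=h(at)$, and put $D_0=0$. Let $R$ be the ring of finite formal sums $L=\sum_ic_iD_{a_i}$ with $c_i\in\R$ and $a_i>0$, where $D_aD_b=D_{ab}$. It is commutative, and comparing the largest dilations in a product shows that it is an integral domain. The \emph{symbol} of $L$ is $\Lambda(z)=\sum_ic_ia_i^z$.

The ring $R$ acts on a space $V$ defined as follows. If $p<\infty$, then $V$ consists of the measurable real functions on $(0,\infty)$, modulo equality almost everywhere. If $p=\infty$, it consists of the germs of real functions at $0+$. An element $v\in V$ is \emph{torsion} if $Lv=0$ for some $L\ne0$. This property is invariant under dilations.
\begin{itemize}
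\item[(F5)] For every finitely generated $R$-submodule $M\subset V$, there are an integer $n$ and an $R$-linear map $\iota:M\to R^n$ whose kernel is the set of torsion elements of $M$.
\end{itemize}
Indeed, if $K$ is the fraction field of $R$, the map $M\to M\otimes_RK\cong K^n$ has this kernel, and it suffices to clear the denominators in the images of the generators.

\subsubsection*{Proof of Theorem \ref{main}}

We attach a binary tree to each solution and then count trees. Fix a finite subset $\A'\subset\A$. It is enough to prove that $|\A'|\le d!$.

\medskip\noindent\emph{Step 1: signs and scales.}
By assumption, $g_1,\dots,g_d$ define elements of $V$. Let $M$ be the module they generate, and put $g_0=-\sum_{j=1}^dD_{|\beta_{0j}|}g_j\in M$. For $b\in\A'$ set $b_0=1$, $I_b=\{0\le j\le d:b_j>0\}$ and
\[
v_{b,I}=\sum_{j\in I}D_{b_j}g_j,\qquad\emptyset\ne I\subset I_b .
\]
Taking moduli of characteristic functions in $\beta^\top X\eqd\beta_0^\top X$ gives $v_{b,I_b}=0$.

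If $0\notin I$, then $v_{b,I}=g_S$ for the non-degenerate variable $S=\sum_{j\in I}b_jX_j$. If moreover $d\notin I$, then $S\in\C_p$ by (F2), and Lemma~\ref{key} shows that $g_S$ is not torsion. Hence
\begin{equation}\label{meets}
v_{b,I}\text{ is torsion}\quad\Longrightarrow\quad 0\in I\ \text{ or }\ d\in I .
\end{equation}

Only finitely many elements $v_{b,I}$ are involved. A generic real linear combination $\pi:M\to R$ of the coordinates of the map $\iota$ in (F5) is therefore nonzero on all those that are not torsion. It is $R$-linear and vanishes on torsion elements. If $v_{b,I}$ is not torsion, let $cD_a$ be the nonzero term of $\pi(v_{b,I})$ with the largest $a$. We call $a$ the \emph{scale} of the block $I$, and the sign of $c$ its \emph{sign}. Applying $D_\lambda$ with $\lambda>0$ multiplies the scale by $\lambda$ and preserves the sign. If $v_{b,I}$ is torsion, we give the block the sign $+$ when $0\in I$, and the sign $-$ otherwise.

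\medskip\noindent\emph{Step 2: the tree of a solution.}
Start from the partition of $I_b$ into singletons. As long as there are at least two blocks, merge two of them as follows.
\begin{itemize}
\item[(I)] Suppose that some block is not torsion. The elements $\pi(v_{b,I})$ of the current blocks add up to zero. Among the non-torsion blocks of largest scale, there are therefore two of opposite signs. Merge one such pair.
\item[(II)] Suppose that all blocks are torsion. By \eqref{meets} there are exactly two. Only one contains $0$, so their signs are opposite. Merge them.
\end{itemize}
The successive merges define a tree $T_b$ with leaf set $I_b$, in the sense explained before Lemma~\ref{trees}. We fix one such tree for every $b\in\A'$.

\medskip\noindent\emph{Step 3: a subtree determines ratios.}
We claim that if a tree $T$ with leaf set $I$ is a subtree of both $T_b$ and $T_{b'}$, then there is a $\lambda>0$ with
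\begin{equation}\label{ratio}
b'_j=\lambda b_j\qquad\text{for all }j\in I .
\end{equation}
This is clear for a leaf. Let $T=\{T_1,T_2\}$, with leaf sets $I_1,I_2$, and assume \eqref{ratio} for $T_1,T_2$ with factors $\lambda_1,\lambda_2$. Then $v_{b',I_i}=D_{\lambda_i}v_{b,I_i}$ for $i=1,2$. In particular, the merge of $I_1$ and $I_2$ has the same type for $b$ and for $b'$.

In type (I), the two blocks have equal scales for $b$, and also for $b'$. Thus $\lambda_1=\lambda_2$.

In type (II), we have $I=I_b=I_{b'}$. Say $0\in I_1$, so that $\lambda_1=1$. Then
\[
D_{\lambda_2}v_{b,I_2}=v_{b',I_2}=-v_{b',I_1}=-v_{b,I_1}=v_{b,I_2}.
\]
Here $v_{b,I_2}=g_S$ with $S$ non-degenerate. If $\lambda_2\ne1$, iteration and continuity at $0$ would give $g_S=0$ near $0$, against (F1). So $\lambda_2=1$, and the claim follows by induction.

\medskip\noindent\emph{Step 4: counting.}
If $T$ is a subtree of some $T_b$, let $s(T)$ be the sign of the corresponding block. By \eqref{ratio}, this does not depend on $b$. Give all other trees the sign $+$. Each $T_b$ is then alternating and contains the leaf $0$.

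Suppose that $T_b$ is a subtree of $T_{b'}$. Since $b_0=b'_0$, \eqref{ratio} gives $b'=b$ on $I_b$. If $I_{b'}\ne I_b$, then $v_{b',I_{b'}\setminus I_b}=0$, which again contradicts (F1). Hence $b=b'$. The trees $T_b$ are thus distinct, and none is a proper subtree of another. Lemma~\ref{trees} gives $|\A'|\le d!$. Finally, each element of $\A$ comes from at most $2^d$ elements of $\B$. \qed

\subsubsection*{Proof of Corollary \ref{cor}}

In case (i), $g_j$ grows at most logarithmically, so $\gamma(X_j)=0$. A Pareto variable is, up to a shift, exponential with a Gamma distributed rate $\xi$. The characteristic function of this mixture has imaginary part $\E[\xi t/(\xi^2+t^2)]$, which is positive for $t>0$ and at least $c/t$ for $t\ge1$. So Pareto laws are indeed ordinary smooth.

If $Z\ge z_0$, then $e^{-iz_0t}\varphi_Z(t)$ is the boundary function of a bounded analytic function on the upper half-plane that is not identically zero. Hence $\int g_Z(t)(1+t^2)^{-1}dt<\infty$ \cite{Koosis}, and $\gamma(Z)\le1$. The same holds if $Z$ is bounded above. Student's laws have $g_Z(t)=O(1+t)$. Infinitely divisible laws have $g_Z(t)=O(1+t^2)$ by the L\'evy--Khintchine formula. Theorem~\ref{main} now applies with $p=0$, $1$ and $2$, respectively. \qed

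\subsubsection*{Proof of Theorem \ref{sharp}}

(a) If $p<2$, take $Z$ symmetric $\mu$-stable with $p<\mu<\min(q,2)$. Then $\B$ is a level set of $\sum_j|\beta_j|^\mu$, which is uncountable.

If $p\ge2$, choose $p<\mu<\nu<q$, with neither $\mu$ nor $\nu$ an even integer, and take $Z$ from Lemma~\ref{laws}. Then $\E|Z|^p<\infty$ and $\gamma(Z)\le\nu$. Let $J$ be the set of exponents that appear in $\log\varphi_Z$, namely $\{2,\mu\}$ or $\{2,\mu,\nu\}$. Distinct powers are linearly independent, so $\B$ is the level set through $\beta_0$ of the map
\[
\beta\mapsto\Big(\sum_j|\beta_j|^r\Big)_{r\in J}.
\]
A nontrivial combination of $|J|$ distinct powers has fewer than $|J|$ positive zeros. Therefore this map has rank $|J|$ at $\beta_0$ when the $|\beta_{0j}|$ are distinct and nonzero. Near $\beta_0$, the set $\B$ is then a manifold of dimension $d-|J|\ge1$.

\smallskip
(b) Take $\mu=4m+1>\max(p,2)$ with $m$ an integer. Then $J=\{2,\mu\}$, and the same argument works for $d\ge3$. The ratio $\sum_j|\beta_j|^\mu/\|\beta\|_2^\mu$ is constant on $\B$. By H\"older's inequality, it is at least $(d-1)^{1-\mu/2}$ at any nonzero vector with a zero coordinate. At $(1,\dots,1)$ it takes the smaller value $d^{1-\mu/2}$. Thus every $\beta_0$ close enough to $(1,\dots,1)$ gives a minimal representation, and we may choose one with distinct coordinates. \qed

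\subsubsection*{Proof of Theorem \ref{two}}

\emph{Step 1: the points of $\A$ are incomparable.}
Suppose that $(a,b)\ne(a',b')$ lie in $\A$, with $a\le a'$ and $b\le b'$. For some small $\delta>0$,
\[
g_1(a't)-g_1(at)+g_2(b't)-g_2(bt)=0,\qquad0<t\le\delta .
\]
Integrate against $dt/t$ over $[\eta,\delta]$, and let $\eta\downarrow0$. Since $g_j(0+)=0$, we obtain
\[
\int_{a\delta}^{a'\delta}g_1(t)\frac{dt}t+\int_{b\delta}^{b'\delta}g_2(t)\frac{dt}t=0,
\]
using monotone convergence if $a$ or $b$ is zero. This contradicts (F1).

From now on assume that $|\B|>8$. Then $\A$ has at least three points, and any three can be labelled $(a_k,b_k)$ with $0\le a_1<a_2<a_3$ and $b_1>b_2>b_3\ge0$.

\medskip\noindent\emph{Step 2: $\varphi_1$ and $\varphi_2$ have no zeros.}
The function $f(t)=|\varphi_1(a_kt)\varphi_2(b_kt)|$ does not depend on $k$. If it has a zero, let $\tau$ be the smallest positive one. Then $\varphi_1(a_2\tau)=0$ or $\varphi_2(b_2\tau)=0$, so $f$ vanishes at $\tau a_2/a_3$ or at $\tau b_2/b_1$. Both points lie in $(0,\tau)$, a contradiction. As $a_2,b_2>0$, the assertion follows.

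\medskip\noindent\emph{Step 3: elimination.}
On all of $(0,\infty)$ we now have
\[
(D_{a_2}-D_{a_1})g_1=(D_{b_1}-D_{b_2})g_2,\qquad(D_{a_3}-D_{a_2})g_1=(D_{b_2}-D_{b_3})g_2 .
\]
Hence $Lg_1=Lg_2=0$, where
\begin{equation}\label{L}
L=(D_{a_3}-D_{a_2})(D_{b_1}-D_{b_2})-(D_{a_2}-D_{a_1})(D_{b_2}-D_{b_3}).
\end{equation}
For real $x>0$ the symbol of $L$ is $\Lambda(x)=(a_2^x-a_1^x)(b_2^x-b_3^x)(\rho(x)-1)$, with
\[
\rho(x)=\frac{\int_1^{a_3/a_2}u^{x-1}du}{\int_{a_1/a_2}^1u^{x-1}du}\cdot\frac{\int_1^{b_1/b_2}u^{x-1}du}{\int_{b_3/b_2}^1u^{x-1}du}.
\]
The numerators have positive derivatives and the denominators have negative derivatives, so $\rho'>0$. Consequently $L\ne0$, and $\Lambda$ has at most one positive zero, which is simple.

\medskip\noindent\emph{Step 4: proof of (a).}
Let $F_j=F_{g_j}$ be the meromorphic function of Lemma~\ref{mellin}. Its poles are zeros of $\Lambda$, and by part (b) of that lemma they lie in $\Re z>0$. We use Landau's theorem \cite[Ch.~II, Theorem 5b]{Widder}: if the Laplace transform of a nonnegative function has a finite abscissa of convergence, then this real point is a singularity of the transform. It applies to our integrals after the substitutions $t=e^{\pm u}$.

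By (F1), the abscissa of convergence of $\int_0^1g_j(t)t^{-1-x}dt$ lies in $[0,2]$. It is a pole of $F_j$. It is therefore the unique positive zero $\alpha$ of $\Lambda$, for both $j=1$ and $j=2$, and the pole is simple. The abscissa of convergence of $\int_1^\infty g_j(t)t^{-1-x}dt$ is less than $+\infty$ by Lemma~\ref{mellin}(a), and it is at least $\alpha$ because $\alpha$ is a pole. It is a pole too, so it equals $\alpha$. Thus $\gamma(X_1)=\gamma(X_2)=\alpha\in(0,2]$.

Suppose that $\alpha<2$. The integral over $(0,1)$ converges for $x<\alpha$. It diverges for $x=\alpha$, since $F_j(x)$ is unbounded as $x\uparrow\alpha$. Now (F4) gives the assertion on moments.

Suppose that $\alpha=2$. Since the pole is simple, $(2-x)\int_0^1g_j(t)t^{-1-x}dt$ stays bounded as $x\uparrow2$. As $(2-x)\int_0^\delta t^{1-x}dt\to1$ for every $\delta>0$, this forces $\liminf_{t\downarrow0}g_j(t)/t^2<\infty$. So $\E X_j^2<\infty$ by (F4). Since $g_j$ is torsion, Lemma~\ref{key} with $p=2$ shows that $X_j$ is Gaussian.

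\medskip\noindent\emph{Step 5: proof of (b).}
If $X_1$ is strictly $\alpha$-stable and $X_2\eqd cX_1$, then all vectors $(x^{1/\alpha},(1-x)^{1/\alpha}/c)$ with $0<x<1$ give the law of $X_1$.

Conversely, let $\B$ be infinite. By Step 1, only finitely many of its points lie on the axes. After changing the signs of the covariates, we may assume that $\B^+=\B\cap(0,\infty)^2$ is infinite. Steps 2--4 apply to any three points of $\B^+$, always with the same $\alpha=\gamma(X_1)$. The equation $\Lambda(\alpha)=0$ says that the three points $(a_k^\alpha,b_k^\alpha)$ are collinear. So all points $(a^\alpha,b^\alpha)$ with $(a,b)\in\B^+$ lie on one line, whose slope is negative by Step 1. After rescaling the covariates, we may assume that $a^\alpha+b^\alpha=1$ on $\B^+$.

Let $\psi_j$ be the continuous logarithm of $\varphi_j$ with $\psi_j(0)=0$. The function $\psi_0=D_a\psi_1+D_b\psi_2$ is the same for all $(a,b)\in\B^+$. As in Step 3, the operator \eqref{L} built from three fixed points of $\B^+$ annihilates $\psi_1$ and $\psi_2$, and hence $\psi_0$. Put $G_j=F_{\psi_j}$. By \eqref{shift} below, $a^zG_1(z)+b^zG_2(z)-G_0(z)$ is entire for each $(a,b)\in\B^+$.

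Let $z_0$ be a pole of $G_1$ or $G_2$, and let $m$ be the larger of the two orders. Let $c_j$ be the coefficient of $(z-z_0)^{-m}$ in the Laurent series of $G_j$, and put $w=z_0/\alpha$. Then $(c_1,c_2)\ne(0,0)$, $\Re w>0$, and
\begin{equation}\label{curve}
c_1x^w+c_2(1-x)^w=c_0
\end{equation}
for infinitely many $x=a^\alpha\in(0,1)$. We show that $w=1$ and $c_1=c_2$.
\begin{itemize}
\item Suppose that these $x$ accumulate inside $(0,1)$. By analyticity, \eqref{curve} holds on $(0,1)$, and differentiation gives $c_1x^{w-1}=c_2(1-x)^{w-1}$. Taking $x=1/2$ gives $c_1=c_2\ne0$, and then $w=1$.
\item Otherwise they accumulate at an endpoint, which by symmetry we take to be $0$. Then $c_0=c_2$, and along a sequence $x\downarrow0$,
\[
c_1x^{w-1}=c_2w\cdot\frac1x\int_0^x(1-u)^{w-1}du .
\]
In particular $c_2\ne0$, and the right side tends to $c_2w\ne0$. This forces $\Re w=1$ and $|c_1|=|c_2w|$. The function $(1-u)^{w-1}$ then has modulus one, and so does its average over $[0,x]$. It must be constant. Hence $w=1$ and $c_1=c_2$.
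\end{itemize}
Thus $\alpha$ is the only possible pole of $G_1$ and $G_2$. It is at most simple, being a simple zero of $\Lambda$, and the two residues agree. The function $t^\alpha$ is annihilated by $L$ and has transform $1/(\alpha-z)$. So for some $\kappa\in\mathbb C$, both functions $\psi_j(t)-\kappa t^\alpha$ have entire transforms. By Lemma~\ref{mellin}(c) and continuity, $\psi_1(t)=\psi_2(t)=\kappa t^\alpha$ for all $t>0$. The rescaled covariates therefore have the same law. This law satisfies $\varphi_1(t)^n=\varphi_1(n^{1/\alpha}t)$ for all $n\ge1$, so it is strictly stable. \qed

\subsubsection*{Proof of Theorem \ref{generic}}

The inclusion $\supset$ follows from independence. For the converse, apply (F5) to the module generated by $g_1,\dots,g_d$, in the space of functions modulo null sets. By Lemma~\ref{key}, no $g_j$ is torsion. So $\iota(g_j)=\sum_{a\in A_j}w_{j,a}D_a$, where $A_j\subset(0,\infty)$ is finite and nonempty and the vectors $w_{j,a}\in\R^n$ are nonzero. Let $\Gamma$ be the finite set of ratios $a/a'$ with $a,a'\in\bigcup_jA_j$. It contains $1$ and is closed under inversion.

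Let $N_0$ be the set of $\beta_0$ for which some coordinate vanishes, or some $|\beta_{0i}/\beta_{0j}|$ with $i\ne j$ is a product of two elements of $\Gamma$. It is a finite union of hyperplanes. For $\beta_0\notin N_0$ and $\beta\in\B$, we have
\[
\sum_jD_{|\beta_{0j}|}\,\iota(g_j)=\sum_kD_{|\beta_k|}\,\iota(g_k).
\]
The sets $|\beta_{0j}|A_j$ are disjoint, so nothing cancels on the left. Each of them must therefore meet $|\beta_k|A_k$ for some $k=\sigma(j)$, and then $|\beta_{\sigma(j)}/\beta_{0j}|\in\Gamma$. The map $\sigma$ is injective by the definition of $N_0$. Hence $\sigma$ is a permutation, and $\beta_{\sigma(j)}=\lambda_j\beta_{0j}$ with $|\lambda_j|\in\Gamma$.

There are finitely many pairs $(\sigma,\lambda)$ of this form. Call a pair \emph{bad} if $\lambda_jX_{\sigma(j)}$ and $X_j$ have different laws for some $j$. The set
\[
N(\sigma,\lambda)=\Big\{u\in\R^d:\ \prod_j\varphi_j(u_jt)=\prod_j\varphi_{\sigma(j)}(\lambda_ju_jt)\ \text{ for all }t\Big\}
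\]
is closed, and we show that it is null when the pair is bad. Say the laws differ for $j=1$, and put $\chi(t)=\varphi_1(t)/\varphi_{\sigma(1)}(\lambda_1t)$. All the characteristic functions are nonzero almost everywhere. So for fixed $u_2,\dots,u_d$, membership in $N(\sigma,\lambda)$ determines $t\mapsto\chi(u_1t)$ almost everywhere. If two different nonzero values of $u_1$ with the same sign were possible, then $\chi(t)=\chi(ct)$ a.e.\ for some $c\in(0,1)$. This would give $\chi(t)=\lim_k\chi(c^kt)=1$ a.e., so the two laws would agree. Each line in the first coordinate direction thus meets $N(\sigma,\lambda)$ in at most three points, and the set is null by Fubini's theorem.

Let $N$ be the union of $N_0$ and the sets $N(\sigma,\lambda)$ over all bad pairs. If $\beta_0\notin N$ and $\beta\in\B$, the pair found above satisfies $\beta_0\in N(\sigma,\lambda)$, so it is not bad. This means that $\beta_{\sigma(j)}X_{\sigma(j)}\eqd\beta_{0j}X_j$ for all $j$. \qed

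\subsubsection*{Auxiliary Lemmas}

The first lemma is a version of Linnik's Mellin transform argument, carried out at both ends of the half-line.

\begin{lemma}\label{mellin}
Let $L\in R$ be nonzero, with symbol $\Lambda$. Let $h:(0,\infty)\to\mathbb C$ be measurable, with $h(0+)=0$ and $Lh=0$ almost everywhere.
\begin{itemize}
\item[(a)] For some $C,q_0>0$ we have $|h(t)|\le C(1+t)^{q_0}$ a.e. There is a meromorphic function $F_h$ on $\mathbb C$ such that $\Lambda F_h$ is entire and
\[
F_h(z)=\int_0^1\frac{h(t)}{t^{1+z}}\,dt\quad(\Re z<0),\qquad F_h(z)=-\int_1^\infty\frac{h(t)}{t^{1+z}}\,dt\quad(\Re z>q_0).
\]
Each formula remains valid on the open half-plane of absolute convergence of its integral.
\item[(b)] If $h(t)=o(t^r)$ as $t\downarrow0$, with $r\ge0$, then $F_h$ has no pole in $\Re z\le r$.
\item[(c)] If $F_h$ is entire, then $h=0$ almost everywhere.
\end{itemize}
\end{lemma}

\begin{proof}
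(a) If $L$ has a single term, then $h=0$ a.e. Otherwise, solving $Lh=0$ for the term with the largest dilation gives
\begin{equation}\label{rec}
h(t)=\sum_ie_i\,h(\theta_it),\qquad0<\theta_i\le\theta<1,
\end{equation}
almost everywhere, with constants $e_i$. Let $m(T)$ be the essential supremum of $|h|$ on $(0,T]$. It is finite for small $T$, and $m(T)\le(\sum_i|e_i|)\,m(\theta T)$. The polynomial bound follows by iteration.

Denote the integrals over $(0,1)$ and $(1,\infty)$ by $H_0(z)$ and $H_\infty(z)$. For $a>0$, the function $E_a(z)=a^z\int_1^ah(t)t^{-1-z}dt$ is entire and of exponential type. A change of variables gives
\begin{equation}\label{shift}
\int_0^1\frac{h(at)}{t^{1+z}}\,dt=a^zH_0(z)+E_a(z),\qquad\int_1^\infty\frac{h(at)}{t^{1+z}}\,dt=a^zH_\infty(z)-E_a(z).
\end{equation}
Write $L=\sum_ic_iD_{a_i}$ and $E=\sum_ic_iE_{a_i}$. Then $\Lambda H_0=-E$ and $\Lambda H_\infty=E$ on the respective half-planes. So $F_h=-E/\Lambda$ has the stated properties.

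(b) The first formula holds for $\Re z<r$, so there is no pole there. For real $y$ and $x\downarrow0$,
\[
|F_h(r-x+iy)|\le\int_0^1\frac{|h(t)|}{t^r}\,t^{x-1}dt=o(1/x),
\]
which excludes a pole at $r+iy$.

(c) An entire quotient of two functions of exponential type has order at most one. By (a), $F_h$ is bounded on $\Re z\le-1$ and on $\Re z\ge q_0+1$. The Phragm\'en--Lindel\"of principle bounds it on the strip in between, so it is constant. It tends to $0$ as $z\to-\infty$, so it vanishes. Uniqueness of the Laplace transform gives $h=0$ a.e.\ on $(0,1)$ and on $(1,\infty)$.
\end{proof}

The next lemma is where the two conditions in \eqref{Cp} meet. The moment excludes poles in $\Re z\le p$, and the smoothness order excludes them in $\Re z>p$.

\begin{lemma}\label{key}
Let $p\in[0,\infty]$ and $S\in\C_p$. Then $g_S$ is not torsion in $V$.
\end{lemma}

\begin{proof}
Suppose that $Lg_S=0$ with $L\ne0$. By (F1), $L$ has at least two terms, so the equation $Lh=0$ can be written in the form \eqref{rec}. If $p<\infty$, put $r=p$. If $p=\infty$, choose $r>0$ so large that $\omega=\sum_i|e_i|\theta_i^r<1$.

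By (F4), $g_S=Q+h$, where $Q$ is an even polynomial of degree at most $r$ and $h(t)=o(t^r)$. Then $LQ=-Lh$ is a polynomial of degree at most $r$ that is $o(t^r)$ at zero. Hence $LQ=0$ and $Lh=0$.

If $p<\infty$, Lemma~\ref{mellin}(b) shows that $F_h$ has no pole in $\Re z\le p$. Since $\gamma(S)\le p$ and $\deg Q\le p$, the integral $\int_1^\infty h(t)t^{-1-z}dt$ converges absolutely for $\Re z>p$, so there is no pole there either. By Lemma~\ref{mellin}(c), $h=0$ a.e.

If $p=\infty$, take $\delta$ so small that \eqref{rec} holds on $(0,\delta]$ and $m=\sup_{0<t\le\delta}|h(t)|t^{-r}$ is finite. Then $m\le\omega m$, so $m=0$.

In both cases $|\varphi_S|^2=e^{-2Q}$ near zero. This is the characteristic function of $S-S'$, where $S'$ is an independent copy of $S$. By (F3) and (F2), $S$ is Gaussian or degenerate, contrary to $S\in\C_p$.
\end{proof}

A \emph{tree} is either a leaf $j\in\{0,\dots,d\}$, or an unordered pair $\{T_1,T_2\}$ of trees with disjoint leaf sets. The \emph{subtrees} of $T$ are $T$ itself and, if $T=\{T_1,T_2\}$, the subtrees of $T_1$ and of $T_2$. Given a map $s$ from trees to $\{+,-\}$, a tree is \emph{alternating} if $s(T_1)\ne s(T_2)$ for each of its subtrees of the form $\{T_1,T_2\}$. The factorization in the next proof is a commutative form of Sch\"utzenberger's bisections of free monoids \cite{Schutz}; compare also Spitzer's identity \cite{Spitzer}.

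\begin{lemma}\label{trees}
Let $s$ be arbitrary. Let $\mathcal T$ be a set of alternating trees that all contain the leaf $0$, none of which is a proper subtree of another. Then $|\mathcal T|\le d!$.
\end{lemma}

\begin{proof}
We work in the commutative algebra $\R[x_0,\dots,x_d]/(x_0^2,\dots,x_d^2)$, in which all series below terminate. Put $x=x_0+\dots+x_d$. The weight of a tree is the product of the $x_j$ over its leaves. Let $\mathcal U$ be the set of alternating trees with no subtree in $\mathcal T$. Let $U_+$ and $U_-$ be the total weights of the trees in $\mathcal U$ of each sign, and let $W$ be the total weight of $\mathcal T$.

The alternating trees with no \emph{proper} subtree in $\mathcal T$ form the disjoint union of $\mathcal U$ and $\mathcal T$. They are also exactly the leaves, together with the pairs of trees from $\mathcal U$ that have opposite signs and disjoint leaf sets. Therefore $U_++U_-+W=x+U_+U_-$, that is,
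\[
(1-U_+)(1-U_-)=1-x+W .
\]
Every monomial of $W$ contains $x_0$, so $W^2=0$. Taking logarithms gives
\[
\sum_{k\ge1}\frac{U_+^k+U_-^k}{k}+W\sum_{k\ge0}x^k=\sum_{k\ge1}\frac{x^k}{k}.
\]
Compare the coefficients of $x_0x_1\cdots x_d$. On the right we get $(d+1)!/(d+1)=d!$. On the left, the first sum contributes a nonnegative amount, and a tree in $\mathcal T$ with $\ell$ leaves contributes $(d+1-\ell)!\ge1$ to the second.
\end{proof}

\begin{lemma}\label{laws}
Let $2<\mu<\nu$, neither being an even integer. Put $h(t)=-|t|^\mu$ if $\sin(\pi\mu/2)>0$, and $h(t)=|t|^\mu-|t|^\nu$ otherwise. For all small $\eta>0$,
\[
\varphi(t)=\exp\big(-t^2/2+\eta h(t)\big)
\]
is the characteristic function of a symmetric non-Gaussian variable $Z$ with unit variance, with $\gamma(Z)\le\nu$, and with $\E|Z|^r<\infty$ for $0\le r<\mu$.
\end{lemma}

\begin{proof}
Write $\hat f(x)=\int_\R f(t)e^{-itx}dt$. For $r>0$ not an even integer, the transform of $|t|^re^{-t^2/2}$ is asymptotic to $-2\Gamma(r+1)\sin(\pi r/2)|x|^{-1-r}$ as $|x|\to\infty$ \cite[Ch.~4]{Lighthill}. So the transform $k$ of $h(t)e^{-t^2/2}$ is bounded, and by our choice of signs $k(x)\sim c|x|^{-1-\mu}$ with $c>0$. By Taylor's formula,
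\[
\varphi(t)=e^{-t^2/2}\big(1+\eta h(t)\big)+\eta^2f_\eta(t),\qquad f_\eta(t)=e^{-t^2/2}h(t)^2\int_0^1(1-u)e^{u\eta h(t)}du .
\]
Let $n=\lfloor\mu\rfloor+2$, so that $\mu+1<n<2\mu$. Note that $h\le1$. Uniformly in $\eta\in(0,1]$ and $0\le i\le n$, the derivative $f_\eta^{(i)}(t)$ is $O(|t|^{2\mu-i})$ for $0<|t|\le1$, and is bounded by a fixed polynomial times $e^{-t^2/2}$ for $|t|\ge1$. Thus $f_\eta\in C^n(\R)$, and its derivatives up to order $n$ are bounded in $L^1$. Integration by parts gives $|\hat f_\eta(x)|\le C(1+|x|)^{-n}$, with $C$ independent of $\eta$. Now
\[
\hat\varphi(x)=\sqrt{2\pi}\,e^{-x^2/2}+\eta k(x)+\eta^2\hat f_\eta(x).
\]
There is an $x_0$, independent of $\eta$, such that the last two terms have a positive sum for $|x|\ge x_0$. On $[-x_0,x_0]$ the first term dominates once $\eta$ is small. So $\hat\varphi$ is positive, and it is $O(|x|^{-1-\mu})$ at infinity. By Fourier inversion, $\hat\varphi/(2\pi)$ is a probability density with characteristic function $\varphi$ and with finite moments of all orders below $\mu$. The remaining properties can be read off from $\varphi$.
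\end{proof}

\end{document}
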